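# Stopping Sets of LDPC Codes over the $q$-ary Partial Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the $q$-ary partial erasure channel (QPEC), a symbol is either read exactly or narrowed down to $M$ candidates, and low-density parity-check (LDPC) codes are decoded by passing sets of symbols. We ask which stopping sets can actually stop this decoder when the candidates are the worst possible. For a fixed Tanner graph, $q\to\infty$ and almost all edge labels, the smallest $M$ at which a stopping set can cause a failure is $2$, $(\log q)^{1+o(1)}$ or $q^{1-o(1)}$, and a criterion on the graph separates the three cases. If $M$ is also fixed and the design rate is positive, the failure probability on the QPEC is asymptotically that of maximum-likelihood decoding. We then consider long codes of bounded degree. They can approach the Singleton bound for worst-case partial erasures when $q\ge M^{CM}$, where $C$ depends on the design rate and the gap. They cannot approach it, for any graph and labels, once $M$ exceeds a power of $\log q$ determined by the design rate and the degrees.

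## I. Introduction

A multi-level memory cell is read by a series of measurements, and an interrupted read leaves several levels possible. Cohen and Cassuto [1] modeled this by the *$q$-ary partial erasure channel* (QPEC), whose output is either the stored symbol or a random set of $M$ symbols containing it. They proposed a decoder for GF($q$) low-density parity-check (LDPC) codes that forms sumsets at check nodes and intersections at variable nodes, and analyzed it by density evolution. We call it the *set decoder*.

Density evolution describes typical outputs. It does not say which patterns a given code is guaranteed to correct. For full erasures the answer is classical: iterative decoding fails exactly when the erased positions contain a stopping set [2]. Edge labels play no role, and one remedy is to add redundant checks [3]. For partial erasures, a check with several unresolved neighbors can still eliminate candidates. We therefore ask: *how large must $M$ be before a stopping set can stop the set decoder?*

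For a fixed Tanner graph, $q\to\infty$ and almost all labels, we find three answers. The answer is $M=2$ if some subset has fewer neighboring checks than nodes. Otherwise it is $(\log q)^{1+o(1)}$ or $q^{1-o(1)}$, depending on the cycles formed by checks with exactly two unresolved neighbors. In the same limit, with $M$ fixed and positive design rate, the set decoder is asymptotically as reliable as maximum-likelihood (ML) decoding, however many short cycles the graph has.

The logarithmic scale also governs long codes. For any rational design rate $R$ and any $\delta>0$, there are regular codes whose set decoder corrects *every* pattern of $(1-R-\delta)n$ partial erasures, provided that $q\ge M^{CM}$ with $C=C(R,\delta)$. Conversely, for bounded variable degrees and small $\delta$, such a guarantee requires $q$ to be exponential in a power of $M$.

The closest earlier work is that of Cohen, Raviv and Cassuto [4]. They observed that labels can neutralize stopping sets on the multi-bit channel, whose outputs are cosets of a known chain of subgroups. Here the labels must work for all candidate sets at once. Choosing labels so that cycles support no codeword is an established design method [5]. The Singleton bound can be approached in linear time by expander-based constructions with other decoders [6], [7], whereas our results concern the set decoder with exactly $(1-R)n$ checks.

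Our methods have two further precedents. A subset of GF($p$) in which every element is the midpoint of two others has size at least logarithmic in $p$, and this order is attained [8], [9]; see [10] for an account. The obstruction there is that an extremal element has no such representation. We use this idea with a valuation in place of an order, together with a dimension count of the kind used in tropical geometry [11], [12].

Section II characterizes decoding failures. Section III treats random labels and ML decoding. Section IV constructs small failure patterns and classifies stopping sets. Section V treats long codes, and Section VI concludes.

## II. Partial Erasures and Set Decoding

### A. Channel, codes and decoder

Logarithms are to base $2$, $\mathbb F=\mathrm{GF}(q)$, and $2\le M\le q$. A Tanner graph is a simple bipartite graph with $n$ variable nodes, none of them isolated, and $m$ check nodes. Its variable and check degrees are at most $d_v$ and $d_c$, and its design rate is $R=1-m/n$. Each edge has a label $h_{cv}\in\mathbb F^*$, and check $c$ imposes $\sum_{v\in\mathcal N(c)}h_{cv}x_v=0$, where $\mathcal N$ denotes the neighborhood. *Random labels* are independent and uniform on $\mathbb F^*$.

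The QPEC acts independently on each position. With probability $1-\varepsilon$ it outputs $Y_v=\{x_v\}$. Otherwise $Y_v$ is a uniformly random $M$-set containing $x_v$. The set decoder starts from $\mathrm{VTC}_{v\to c}=Y_v$ and iterates

$$
\mathrm{CTV}_{c\to v}=-h_{cv}^{-1}\sum_{u\in\mathcal N(c)\setminus v}h_{cu}\mathrm{VTC}_{u\to c},
\qquad
\mathrm{VTC}_{v\to c}=Y_v\cap\bigcap_{c'\in\mathcal N(v)\setminus c}\mathrm{CTV}_{c'\to v}.
$$

Sums of sets are sumsets, and the empty sum is $\{0\}$. The messages decrease and hence stabilize. The final decision is

$$D_v=Y_v\cap\bigcap_{c\in\mathcal N(v)}\mathrm{CTV}_{c\to v},$$

and the decoder *fails* if some $|D_v|>1$. (The analysis in [1] tracks the VTC messages; we use the decision based on all incoming messages.) As in [1], ML decoding fails if more than one codeword is compatible with the output.

Subtracting the transmitted codeword only translates the messages, so we assume that it is zero.

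### B. Closed families

A family $(A_v)$ of subsets of $\mathbb F$, each containing $0$, is *closed* if for every edge $(c,v)$

$$
h_{cv}A_v\subseteq-\sum_{u\in\mathcal N(c)\setminus v}h_{cu}A_u. \tag{1}
$$

This is arc consistency [13] for the parity checks. The *support* of the family is $\{v:A_v\ne\{0\}\}$, and its *width* is $\max_v|A_v|$.

**Lemma 1.** *(Decoder output)* The family $(D_v)$ is the largest closed family contained in $(Y_v)$.

*Proof.* Let $(A_v)$ be closed, with $A_v\subseteq Y_v$. By induction, $A_v$ lies in every message to or from $v$. Hence $A_v\subseteq D_v$.

Conversely, take $a_v\in D_v$ and $c\in\mathcal N(v)$. In the stable state there are $a_u\in\mathrm{VTC}_{u\to c}$, $u\in\mathcal N(c)\setminus v$, that satisfy check $c$ together with $a_v$. Since $a_v\in\mathrm{VTC}_{v\to c}$, the same solution shows that $a_u\in\mathrm{CTV}_{c\to u}$. Thus $a_u\in D_u$, which proves (1). ∎

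For a set $S$ of variable nodes, define the *critical width* $\mu(S)$ as the least width of a closed family whose support is non-empty and contained in $S$. If there is none, put $\mu(S)=\infty$. By Lemma 1, the decoder corrects every output with partially erased positions $S$ if and only if $M<\mu(S)$. Let

$$s_M=\min\{|S|:\mu(S)\le M\}.$$

All patterns of fewer than $s_M$ partial erasures are corrected. This guarantee holds for any distribution of the output sets, including the sets of consecutive levels suggested in [1]. For a fixed code with finite $s_M$, the failure probability on the QPEC is $\Theta(\varepsilon^{s_M})$ as $\varepsilon\to0$.

A *stopping set* is a non-empty set in which no check has exactly one neighbor. By (1), a non-empty support is a stopping set. Every stopping set supports the closed family with $A_v=\mathbb F$ on its nodes. A codeword $x$ gives the closed family $A_v=\{0,x_v\}$. Therefore $s_q$ is the stopping distance, and

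$$s_q\le s_{q-1}\le\dots\le s_2\le d_{\min}.$$

Define the *surplus* $\sigma(S)=|\mathcal N(S)|-|S|$. A set of negative surplus contains the support of a non-zero codeword, so

$$\sigma(S)<0\ \Longrightarrow\ \mu(S)=2. \tag{2}$$

**Example 1.** Let $q$ be odd, and take the checks $x+y+z=0$, $x+y-z=0$ and $x-y+z=0$. Only the zero word satisfies them. Nevertheless, $A_x=\{0,1\}$, $A_y=A_z=\{0,-1\}$ is closed. With these labels the set decoder can fail already for $M=2$.

## III. Random Edge Labels

### A. The probability of a closed family

We first show that labels like those of Example 1 are rare. We use three facts about affine varieties over the algebraic closure $\overline{\mathbb F}$ [14], [15].

1. The degrees of the irreducible components of the zero set of $k$ quadratic polynomials sum to at most $2^k$.
2. The closure of a coordinate projection of an irreducible variety has degree at most that of the variety.
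3. An irreducible variety $W$ has at most $\deg(W)\,q^{\dim W}$ points with coordinates in $\mathbb F$.

**Theorem 2.** *(Probability of a closed family)* Let $S$ be a non-empty set of variable nodes incident to $E$ edges. Under random labels, the probability that some closed family of width at most $M$ has support exactly $S$ is at most

$$M^{d_cME}\,q^{-\sigma(S)-1}. \tag{3}$$

*Proof.* Given such a family, list the non-zero elements of $A_v$, $v\in S$, as $a_{v,1},\dots,a_{v,M-1}$, with repetitions if necessary. Put $a_{v,0}=0$. For each edge $(c,v)$ at $S$ and each $i\ge1$, condition (1) gives indices $j(u)\in\{0,\dots,M-1\}$, depending on $(c,v,i)$, such that

$$
h_{cv}a_{v,i}+\sum_{u\in(\mathcal N(c)\cap S)\setminus v}h_{cu}a_{u,j(u)}=0. \tag{4}
$$

There are at most $M^{(d_c-1)(M-1)E}$ choices of all these indices. Fix one, and regard (4) as $(M-1)E$ quadratic equations in the labels and the symbols $a_{v,i}$, $i\ge1$.

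A solution with no zero coordinate lies on an irreducible component $Z$ on which no coordinate vanishes identically. Let $W$ be the closure of the projection of $Z$ to the $E$ label coordinates. We claim that

$$\dim W\le E-\sigma(S)-1. \tag{5}$$

Choose $\dim W$ labels that are algebraically independent in the function field $\overline{\mathbb F}(Z)$. Assign to them real values that are linearly independent over $\mathbb Q$. This defines a monomial valuation, trivial on $\overline{\mathbb F}$, on the field they generate. Extend it to a real valuation $\nu$ of $\overline{\mathbb F}(Z)$, and put

$$w_{cv}=\nu(h_{cv}),\qquad z_v=\min_{i\ge1}\nu(a_{v,i}).$$

These numbers are finite, and the $\mathbb Q$-span of the $w_{cv}$ has dimension at least $\dim W$.

For each $c\in\mathcal N(S)$, select a node $v\in\mathcal N(c)\cap S$ minimizing $w_{cv}+z_v$, and an index $i$ attaining $z_v$. The sum in (4) vanishes, so the term of some $u\ne v$ has valuation at most $w_{cv}+z_v$. That valuation is at least $w_{cu}+z_u$. The choice of $v$ then forces

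$$w_{cv}=w_{cu}+z_u-z_v.$$

We have selected one edge at each check. The span of the $w_{cv}$ therefore lies in the span of the $E-|\mathcal N(S)|$ unselected values and the differences $z_u-z_v$. The differences span a space of dimension at most $|S|-1$. This proves (5).

By facts 1–3, the probability in question is at most

$$
\frac{M^{(d_c-1)(M-1)E}\;2^{(M-1)E}\;q^{E-\sigma(S)-1}}{(q-1)^E}.
$$

Since $q/(q-1)\le2\le M$, this is at most (3). ∎

### B. Comparison with maximum-likelihood decoding

Let $P_{\rm set}$ and $P_{\rm ML}$ be the failure probabilities of the two decoders on the QPEC, for a given labeled graph.

**Theorem 3.** *(Asymptotic optimality)* Fix $M$ and a Tanner graph with $n>m$. Let $d$ be the least size of a set of negative surplus. For all but a fraction $O(1/q)$ of the labelings, $s_M=d_{\min}=d$ and

$$1\le P_{\rm set}/P_{\rm ML}\le1+O(1/q)\qquad\text{for all }0<\varepsilon\le1.$$

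The implied constants depend only on $M$ and the graph.

*Proof.* We first show that two properties hold with probability $1-O(1/q)$.

(a) Every non-empty support of a closed family of width at most $M$ has at least $d$ nodes.

(b) If $a\in\mathbb F^n$ has weight $d$ and the family $(\{0,a_v\})$ is closed, then $a$ is a codeword.

Property (a) follows from Theorem 2, since smaller sets have non-negative surplus.

For (b), fix $a$ with support $T$. Deleting one node from $T$ leaves non-negative surplus, so $|\mathcal N(T)|\ge d-1$. The products $h_{cv}a_v$, $v\in T$, are independent and uniform on $\mathbb F^*$. Closure means that at each check every such product belongs to a vanishing subsum. If $a$ is not a codeword, some check must have two distinct non-empty vanishing subsums.

A given non-empty subsum vanishes with probability $O(1/q)$. Two distinct ones vanish with probability $O(1/q^2)$, because their coefficient vectors are linearly independent. Thus $a$ violates (b) with probability $O(q^{-|\mathcal N(T)|-1})=O(q^{-d})$. Up to scaling there are $O(q^{d-1})$ vectors $a$, which proves the claim.

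Fix labels satisfying (a) and (b). A set of $d$ nodes with negative surplus supports a non-zero codeword, so (a) gives $s_M=d_{\min}=d$. Order the wrong symbols of each partially erased position at random. The first wrong symbols on the support of a fixed weight-$d$ codeword form a multiple of it with probability $(q-1)^{1-d}$, given that these positions are partially erased. Hence

$$P_{\rm ML}\ge\varepsilon^d(q-1)^{1-d}. \tag{6}$$

Suppose that the set decoder fails. Let $I$ be the set of pairs $(v,i)$ for which the $i$th wrong symbol of $v$ survives. The surviving symbols satisfy a linear system of the form (4), with one equation for each $(v,i)\in I$ and $c\in\mathcal N(v)$. There are $O(1)$ choices of $I$ and of the system. Every solution of the system defines a closed family of width at most $M$. By (a), every non-zero solution is therefore non-zero on at least $d$ distinct nodes.

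If the system has rank at least $d$, it has at most $q^{|I|-d}$ solutions. Its nodes are all partially erased with probability at most $\varepsilon^d$. Given this, each vector of symbols has probability $O(q^{-|I|})$. Such systems contribute $O(\varepsilon^dq^{-d})$ to $P_{\rm set}$.

If the rank is less than $d$, any $d$ unknowns support a non-zero solution, and so belong to distinct nodes. Since $|I|\ge d\ge2$, no node occurs twice in $I$. The solution space is spanned by solutions of weight at most $d$, and these are codewords by (a) and (b). The surviving symbols thus form a non-zero codeword, and ML decoding fails too.

Every ML failure is a set-decoder failure, by Lemma 1. Hence $0\le P_{\rm set}-P_{\rm ML}=O(\varepsilon^dq^{-d})$, and (6) completes the proof. ∎

## IV. Bounds on the Critical Width

### A. Forest stopping sets

A *link* of $S$ is a check with exactly two neighbors in $S$. The links are the edges of a multigraph on $S$, which we call the *link graph*. Two parallel links count as a cycle. A *forest stopping set* is a stopping set whose link graph has no cycle. We show that no choice of labels protects such a set beyond polylogarithmic width.

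Let $S$ be a forest stopping set, and let $\tau(v)$ be the tree containing $v$. Since there are no cycles, we can choose $\lambda_v\in\mathbb F^*$ such that $h_{cu}\lambda_u+h_{cv}\lambda_v=0$ for every link $c$ joining $u$ and $v$.

At each check $c$ with at least three neighbors in $S$, order these neighbors cyclically. For each of them, $v$, let $u_1,u_2$ be the next two. For $j=1,2$, draw an arc from $\tau(v)$ to $\tau(u_j)$ with *digit* $j$ and *gain*

$$g_j=-\frac{h_{cv}\lambda_v}{h_{cu_j}\lambda_{u_j}}.$$

We call this pair of arcs a *fork*. Loops and parallel arcs are allowed. A tree with at most $K$ nodes receives at most $2Kd_v$ arcs.

Suppose that sets $B_\tau\supseteq\{0,1\}$ satisfy the following for every fork from $\tau$ to $\tau_1,\tau_2$:

$$
\text{each }x\in B_\tau\text{ is a sum }x_1+x_2\text{ with }g_1x_1\in B_{\tau_1}\text{ and }g_2x_2\in B_{\tau_2}. \tag{7}
$$

Put $A_v=\lambda_vB_{\tau(v)}$ on $S$ and $A_v=\{0\}$ elsewhere. This family satisfies (1) at links by the choice of the $\lambda_v$. It satisfies (1) at the other checks because

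$$h_{cv}\lambda_vx+h_{cu_1}\lambda_{u_1}g_1x_1+h_{cu_2}\lambda_{u_2}g_2x_2=0.$$

Consequently, $\mu(S)\le\max_\tau|B_\tau|$.

Both constructions below use binary expansions. Write $q=p^\ell$ with $p$ prime, let $\alpha$ be a primitive element, and put $b=\lceil\log p\rceil$. Every element of $\mathbb F$ is a subsum of the list

$$P=(2^i\alpha^j:\ 0\le i<b,\ 0\le j<\ell), \tag{8}$$

which has $b\ell\le2\log q$ entries.

### B. A bound independent of the code length

**Theorem 4.** *(Polylogarithmic width)* Let $S$ be a forest stopping set whose trees have at most $K$ nodes. For every labeling,

$$\mu(S)\le(4\log q)^{2\log(2Kd_v)}.$$

*Proof.* Put $r=\lceil\log(2\log q)\rceil$ and $\Delta=2Kd_v$. Pad $P$ with zeros, and index its entries as $\beta_w$ by the words $w\in\{1,2\}^r$. For each $x\in\mathbb F$, fix an expansion $x=\sum_wx_w$ with $x_w\in\{0,\beta_w\}$. For a shorter word $w$, let $x_w$ be the sum of the terms whose index begins with $w$. Then $x_\emptyset=x$ and $x_w=x_{w1}+x_{w2}$.

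For a directed walk $\pi$, let $w(\pi)$ be its word of digits and $g(\pi)$ the product of its gains. The *seeds* at $\tau$ are $1$ and the elements $g(\pi)\beta_{w(\pi)}$, over all walks $\pi$ of length $r$ ending at $\tau$. Let $B_\tau$ consist of $0$ and all elements

$$g(\pi)\,x_{w(\pi)}, \tag{9}$$

where $\pi$ is a walk of length less than $r$ ending at $\tau$, and $x$ is a seed at the start of $\pi$. The empty walk shows that $B_\tau$ contains the seeds at $\tau$.

Take an element (9) and a fork at $\tau$. Let $\pi_1,\pi_2$ be the extensions of $\pi$ by the two arcs. Split the element as

$$g(\pi)x_{w(\pi)1}+g(\pi)x_{w(\pi)2}.$$

Multiplying the $j$th summand by $g_j$ gives $g(\pi_j)x_{w(\pi_j)}$. If $\pi_j$ has length less than $r$, this is again of the form (9). If $\pi_j$ has length $r$, it is zero or a seed at the end of $\pi_j$. Thus (7) holds.

At most $\Delta^i$ walks of length $i$ end at a given tree. Each tree therefore has at most $\Delta^r+1$ seeds, and is the end of at most $\Delta^r-1$ walks of length less than $r$. Hence

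$$|B_\tau|\le1+(\Delta^r-1)(\Delta^r+1)=\Delta^{2r}.$$

The result follows from $r\le\log(4\log q)$. ∎

### C. A nearly logarithmic bound for a fixed graph

The construction above expands each seed separately. When the number of gains is bounded, the expansions can share their partial sums. An *addition circuit* is a circuit in which each gate computes the sum or the difference of two earlier values.

**Lemma 5.** *(Computing a dilate by additions)* There is a set $Q\subseteq\mathbb F$ of size $O(\log q)$, containing $0$ and $1$, with the following property. For every $x\in\mathbb F$, all elements of $xQ$ are computed from the inputs $Q$ by an addition circuit with $O(\log q\,(\log\log q)^2)$ gates and depth $O(\log\log q)$. The implied constants are absolute as $q\to\infty$.

The proof uses fast polynomial multiplication and appears in Appendix A.

**Lemma 6.** *(One set for all forks)* Fix $k$. For any $g_1,\dots,g_k\in\mathbb F^*$ there is a set $B\supseteq\{0,1\}$ of size

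$$O_k\big(\log q\,(\log\log q)^{2k+2}\big)$$

such that, for all $i,j$, each element of $B$ is a sum $x_1+x_2$ with $g_ix_1\in B$ and $g_jx_2\in B$.

*Proof.* Let $r\ge1$ be the depth bound of Lemma 5. Put

$$\Gamma_t=\{\pm g_1^{e_1}\cdots g_k^{e_k}:\ e_i\ge0,\ e_1+\dots+e_k\le t\},$$

so that $|\Gamma_r|\le2(r+1)^k$. Take the circuits of Lemma 5 for all $x\in\Gamma_r$. Let $V_t$ consist of $Q$ and the values of all their gates of depth at most $t$.

We have $\Gamma_rV_0\subseteq V_r$. Since $0\in Q$, every element of $V_t$, $t\ge1$, has the form $y\pm y'$ with $y,y'\in V_{t-1}$. Define

$$B=\bigcup_{t=0}^r\Gamma_{r-t}V_t.$$

The term $t=0$ is contained in the term $t=r$. Each element of $B$ can therefore be written as $\gamma y\pm\gamma y'$, with $t\ge1$, $\gamma\in\Gamma_{r-t}$ and $y,y'\in V_{t-1}$. Both $g_i\gamma y$ and $\pm g_j\gamma y'$ lie in $\Gamma_{r-t+1}V_{t-1}\subseteq B$. Finally,

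$$|B|\le|\Gamma_r||V_r|=O\big(|\Gamma_r|^2\log q\,(\log\log q)^2\big),$$

and $r=O(\log\log q)$. ∎

### D. Classification of stopping sets

We can now answer the question posed in the introduction.

**Theorem 7.** *(Critical width)* Fix a Tanner graph. There are constants $c_1,c_2>0$ such that, as $q\to\infty$ through prime powers, a fraction $1-o(1)$ of the labelings satisfy the following for all sets $S$ simultaneously.

1. If some subset of $S$ has negative surplus, then $\mu(S)=2$.
2. Otherwise, if $S$ contains a forest stopping set, then
$$c_1\frac{\log q}{\log\log q}\le\mu(S)\le\log q\,(\log\log q)^{c_2}.$$
3. Otherwise, if $S$ contains a stopping set, then $q^{1-o(1)}\le\mu(S)\le q$.
4. Otherwise, $\mu(S)=\infty$.

For large $q$, cases 1 and 4 and both upper bounds hold for every labeling.

*Proof.* Cases 1 and 4 and the upper bound in case 3 were noted in Section II-B. For the upper bound in case 2, apply Lemma 6 to the gains of a forest stopping set in $S$. Their number is bounded in terms of the graph. Taking $B_\tau=B$ for every tree satisfies (7).

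For the lower bound in case 2, let $E$ be the total number of edges. Put $c_1=1/(2d_cE)$ and $M=\lfloor c_1\log q/\log\log q\rfloor$. Then $M^{d_cME}\le\sqrt q$ for large $q$. By Theorem 2, with probability at least $1-2^n/\sqrt q$, no non-empty set of non-negative surplus is the support of a closed family of width at most $M$. In that event $\mu(S)>M$ for every $S$ in case 2.

In case 3, every non-empty support inside $S$ has a cycle of links. A link $c$ joining $u$ and $v$ forces $h_{cv}A_v=-h_{cu}A_u$. Going around the cycle gives $gA_v=A_v$, where $g$ is, up to sign, the alternating product of the labels on the cycle. Since $A_v\ne\{0\}$, the width exceeds the multiplicative order of $g$.

For each of the boundedly many cycles in the graph, $g$ is uniform on $\mathbb F^*$. Let $t=q^{o(1)}$ be the number of divisors of $q-1$. At most $ty$ elements have order at most $y$. Taking $y=q/(t\log q)$ shows that all these orders are $q^{1-o(1)}$ with probability $1-O(1/\log q)$. ∎

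**Example 2.** Join two variable nodes to the same two checks. The critical width of the pair is one more than the order of $h_{11}h_{22}/(h_{12}h_{21})$. If this ratio is primitive, the pair is corrected for every $M<q$.

Now join three variable nodes to the same $k$ checks, for any fixed $k\ge3$. There are no links, so case 2 applies. However overdetermined the system is, and whatever its labels, some candidate sets of size $(\log q)^{1+o(1)}$ stop the decoder.

## V. Code Design and the Singleton Bound

By (2), every code with $n>m$ satisfies the Singleton bound $s_M\le m+1$. For full erasures, iterative decoding stays far below it. The stopping distance is at most the minimum distance of the binary code on the same graph, which is at most $(1-R)n/2+o(n)$ by the Plotkin bound. We now study when partial erasures allow the gap to be closed, with a field that does not grow with $n$.

### A. Approaching the bound

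**Lemma 8.** *(Labeling a long code)* Let $D=d_vd_c$ and $\eta>0$, and suppose that $q^\eta\ge18D\,M^{DM}$. Every Tanner graph with these degree bounds has a labeling for which each non-empty support $S$ of a closed family of width at most $M$ satisfies $\sigma(S)<\eta|S|$.

*Proof.* Call two variable nodes adjacent if they share a check. This graph has degree at most $D$, so a given node lies in at most $(3D)^s$ connected sets of size $s$. Restricting a closed family to a component of its support leaves it closed, and $\sigma$ is additive over components.

For each connected $S$ with $\sigma(S)\ge\eta|S|$, let $\mathcal E_S$ be the event of Theorem 2. It suffices to avoid all these events. We have

$$\Pr(\mathcal E_S)\le(M^{DM}q^{-\eta})^{|S|}\le(18D)^{-|S|}.$$

The event $\mathcal E_S$ depends only on the labels at $S$. It is therefore independent of the collection of events $\mathcal E_T$ with $T\cap S=\emptyset$.

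Put $y_S=(9D)^{-|S|}$. For every node $v$, we have $\sum_{T\ni v}y_T\le\sum_{s\ge1}3^{-s}=1/2$. Hence

$$y_S\prod_{T\cap S\ne\emptyset}(1-y_T)\ge y_S\,2^{-|S|}\ge\Pr(\mathcal E_S).$$

This is the hypothesis of the Lovász local lemma [16], so some labeling avoids all the events. ∎

**Theorem 9.** *(Achievability)* Fix a rational $R\in(0,1)$ and $0<\delta<1-R$. There are degrees $d_v,d_c$ with $1-d_v/d_c=R$, and a constant $C$, such that the following holds. For every $M\ge2$, every prime power $q\ge M^{CM}$, and every sufficiently large $n$ with $Rn$ an integer, some $(d_v,d_c)$-regular code over GF($q$) has

$$s_M>(1-R-\delta)n.$$

*Proof.* Appendix B gives $\eta>0$ and regular graphs in which $\sigma(S)\ge\eta|S|$ whenever $|S|\le(1-R-\delta)n$. Both $\eta$ and the degrees depend only on $R$ and $\delta$. Choose $C$ so that $M^{\eta CM}\ge18D\,M^{DM}$ for all $M\ge2$, and apply Lemma 8. ∎

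### B. A converse for all graphs of bounded degree

**Theorem 10.** *(Converse)* Fix $R\in(0,1)$, and put $\kappa=\min(R,1-R)$ and $K=\lceil200/\kappa\rceil$. Suppose that

$$(4\log q)^{2\log(2Kd_v)}\le M\le q.$$

Then every code over GF($q$) with design rate $R$, variable degrees at most $d_v$, and length $n\ge n_0(R)$ satisfies

$$s_M\le\Big(1-R-\frac{\kappa}{16}\Big)n.$$

*Proof.* Put $t=s_M-1$. By (2), $t\le m$ and

$$\sigma(S)\ge0\qquad\text{whenever }|S|\le t. \tag{10}$$

We first show that every non-empty $S$ with $|S|\le t$ has a subset $X$ such that

$$1\le|X|\le K,\qquad\sigma(S\setminus X)\le\sigma(S)+|X|/K. \tag{11}$$

By Theorem 4, $S$ is not a forest stopping set with trees of fewer than $K$ nodes. One of three cases must therefore occur.

- Some check has a single neighbor $v$ in $S$. Take $X=\{v\}$. At least one check leaves the neighborhood.
- The link graph has a component with at least $K$ nodes. Take $K$ nodes spanning a subtree. At least $K-1$ checks leave the neighborhood.
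- A component with fewer than $K$ nodes has a cycle. Take this component. At least $|X|$ checks leave the neighborhood.

Each case gives (11). Repeating it, every set of size $t$ begins a decreasing *chain* that ends at $\emptyset$ and loses at most $K$ nodes per step. Every member of the chain has surplus at most

$$\Lambda=m-t+t/K.$$

Let $\omega=\min(t,n-t)$. From any chain choose a member $S_0$ such that $w=t-|S_0|$ satisfies $\omega-K<w\le\omega$. We construct pairwise disjoint sets $X_1,X_2,X_3$, disjoint from $S_0$, with

$$w/2-K<|X_i|\le w/2,\qquad\sigma(S_0\cup X_i)\le2\Lambda. \tag{12}$$

When at most two have been chosen, at least $n-|S_0|-w=n-t\ge w$ nodes are unused. Let $U$ consist of $w$ of them. In the chain of $S_0\cup U$, let $T$ be the first member with $|T\cap U|\le w/2$, and put $X_i=T\cap U$. Then $S_0\cup X_i=S_0\cup T$. Submodularity of $\sigma$ and (10) give

$$\sigma(S_0\cup T)\le\sigma(S_0)+\sigma(T)-\sigma(S_0\cap T)\le2\Lambda,$$

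which proves (12).

Put $N_i=\mathcal N(S_0\cup X_i)$. Each set $S_0\cup X_i\cup X_j$ has at most $t$ nodes. By (10) and (12), for $i\ne j$,

$$|N_i\cup N_j|\ge|S_0|+|X_i|+|X_j|,\qquad|N_i|\le|S_0|+|X_i|+2\Lambda.$$

Also, $|N_1\cap N_2\cap N_3|\ge|\mathcal N(S_0)|\ge|S_0|$. Inclusion-exclusion yields

$$
\begin{aligned}
m\ge|N_1\cup N_2\cup N_3|
&=\sum_{i<j}|N_i\cup N_j|-\sum_i|N_i|+|N_1\cap N_2\cap N_3|\\
&\ge|S_0|+\sum_i|X_i|-6\Lambda\\
&\ge t+w/2-3K-6\Lambda.
\end{aligned}
$$

Substitute the value of $\Lambda$, and use $w>\omega-K$ and $\omega\ge\kappa n-(m-t)$. We obtain

$$15(m-t)\ge\kappa n-12t/K-7K\ge0.94\,\kappa n-7K.$$

Since $0.94/15>1/16$, the result follows for large $n$. ∎

Fix a rational design rate, a gap $\delta<\kappa/16$, and a sufficiently large degree bound. By Theorems 9 and 10, a field of size $2^{O(M\log M)}$ suffices for long codes to reach this gap under set decoding, and a field of size $2^{M^{\Omega(1)}}$ is necessary.

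## VI. Conclusion

On the QPEC, each stopping set has a critical width at which it becomes harmful. For a fixed graph over a large field with typical labels, the graph alone determines whether this width is $2$, nearly logarithmic, or nearly $q$. The logarithmic case is also what limits the guaranteed performance of long codes of bounded degree.

The failure patterns of Section IV are specially structured, so they concern worst-case guarantees and do not bound density-evolution thresholds. The fields required in Theorem 9 are much larger than those of present memories.

Two questions remain open. For long codes we locate the transition only between the order $\log q/\log\log q$ and a degree-dependent power of $\log q$, and its exact exponent is unknown. Also, the labels in Theorem 9 are obtained probabilistically, and an explicit choice would be of interest.

## Appendix A: Proof of Lemma 5

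We use the algorithm of Cantor and Kaltofen [17]. It multiplies two polynomials of degree less than $N$, over any ring, with $O(N\log N)$ products and $O(N\log N\log\log N)$ additions and subtractions, in depth $O(\log N)$. The algorithm is bilinear over $\mathbb Z$: it applies addition circuits to the two coefficient vectors separately, multiplies pairs of the results, and applies a final addition circuit.

Fix the first polynomial to have integer coefficients in $\{0,1\}$. Each product is then a multiplication by a known integer of absolute value $2^{O(\log N)}$. Repeated doubling performs it with $O(\log N)$ gates. Multiplication by the fixed polynomial thus has an addition circuit of size $O(N\log^2N)$ and depth $O(\log N)$.

With the notation of (8), let $N=4b\ell=O(\log q)$, and put

$$\beta_{i+2bj}=2^i\alpha^j\qquad(0\le i<2b,\ 0\le j<2\ell).$$

Let $Q$ consist of these elements and $0$. Apart from $0$, the set $xQ$ is covered by the four dilates $yP$ with

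$$y\in\{x,\ 2^bx,\ \alpha^\ell x,\ 2^b\alpha^\ell x\}.$$

It suffices to compute one dilate $yP$. Expand $y=\sum_s\phi_s\beta_s$ with $\phi_s\in\{0,1\}$, using only indices $s=i+2bj$ with $i<b$ and $j<\ell$. For $0\le i'<b$ and $0\le j'<\ell$,

$$y\,2^{i'}\alpha^{j'}=\sum_{s:\,\phi_s=1}\beta_{s+i'+2bj'}.$$

This is the coefficient of $z^{N-1+i'+2bj'}$ in

$$\Big(\sum_s\phi_sz^{N-1-s}\Big)\Big(\sum_{s<N}\beta_sz^s\Big).$$

One multiplication by a fixed $0/1$ polynomial therefore computes all of $yP$ from $Q$. ∎

## Appendix B: The Graphs in Theorem 9

This is the standard expansion estimate. Choose $0<\eta\le1$ such that

$$y_0=\frac{(1+\eta)(1-R-\delta)}{1-R}<1.$$

Choose $d_v\ge4$ so that $d_c=d_v/(1-R)$ is an integer and $4e^3y_0^{d_v-4}\le1-R$. Match the variable and check sockets uniformly at random.

For $1\le s\le(1-R-\delta)n$, put $k=\lfloor(1+\eta)s\rfloor$ and $y=k/m\le y_0$. A set of size $s$ with surplus less than $\eta s$ has all its neighbors among some $k$ checks. Since $k\le2s$, the probability that such a set exists is at most

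$$
\binom ns\binom mk y^{d_vs}
\le\Big(\frac{2e}{(1-R)y}\cdot\frac{e^2}{y^2}\cdot y^{d_v}\Big)^s
\le\Big(\frac y2\Big)^s
\le\frac{2s}{m}\,2^{-s}.
$$

The sum over $s$ is at most $4/m$. For fixed degrees, the graph is simple with probability bounded away from zero as $n\to\infty$ [18]. A simple graph with the required expansion therefore exists for all large admissible $n$. ∎
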